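# SUBMODULAR FLOWS AND INTERSECTIONS OF GENERALIZED POLYMATROIDS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Frank and Tardos showed that submodular flow polyhedra are precisely the coordinate projections of intersections of two generalized polymatroids. We give a short, self-contained proof of this theorem and of its integral version. Crossing submodular functions and infinite bounds are allowed. The truncation theorems on which the original proof rests are replaced by an examination of one optimal point, and no feasibility theorem is needed. The same lemma on crossing families also yields the total dual integrality theorem of Edmonds and Giles.

**Contents**

1. Introduction
2. Notation, definitions
3. Crossing functions, base polyhedra
4. Projections of g-polymatroid intersections
5. Total dual integrality

## 1. Introduction

The polymatroid intersection theorem of Edmonds (1970) has been extended in two directions. Edmonds and Giles (1977) imposed submodular bounds on the cuts of a digraph and obtained submodular flows. Frank (1984) combined submodular upper bounds with supermodular lower bounds and obtained generalized polymatroids, or g-polymatroids. Building on the latter paper, Frank and Tardos (1988, Theorem V.4.4) proved that the two extensions meet: a polyhedron is a submodular flow polyhedron if and only if it is a projection of the intersection of two g-polymatroids. Our aim is to simplify the proof of this result.

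The main difficulty is that a submodular flow polyhedron is defined by a function which is submodular only on crossing pairs, whereas a g-polymatroid calls for submodularity on all pairs. The bridge is the bi-truncation theorem of Fujishige (1984a), which is implicit in Frank (1982). The customary way to prove it is to write the new function as a minimum over families of sets and then to uncross two minimizing families. Frank and Tardos do this for the Dilworth truncation of Lovász (1977), using a potential function to show that the uncrossing terminates. They then apply the result twice, passing to complements in between. To handle projections they also establish a normal form for submodular flow polyhedra and two feasibility theorems, without and with capacities. The second of these uses truncation again.

Accounts of this theory can be found in the books of Schrijver (2003), Fujishige (2005) and Frank (2011). Frank, Király, Pap and Pritchard (2014) offer another way to recognize a g-polymatroid, for which one has to produce laminar optimal dual solutions.

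We reverse the customary order. We define the new function $b(X)$ as the supremum of $y(X)$ over the polyhedron, and we consider a point maximizing $y(X)+y(Y)$. An elementary lemma shows that this point maximizes both $y(X\cap Y)$ and $y(X\cup Y)$, and submodularity follows in one line. For the opposite direction of the theorem, one isolated node lets us encode the intersection of two g-polymatroids by a function that is fully submodular from the start. Projecting then amounts to deleting edges.

Thus the proof has no iterated uncrossing, Dilworth truncation, normal form or feasibility theorem. It also avoids the greedy algorithm and linear programming duality. The only outside fact it uses is that a linear function bounded above on a non-empty polyhedron attains its maximum.

Several ingredients are old. Lemma 3.1 is a numerical form of Proposition I.2.5 of Frank and Tardos (1988). They point out that their proposition is a special case of bi-truncation; our observation is that this easy special case implies the general one. Reading a rank function from the tight sets of an extremal point goes back to Edmonds (1970), and the last line of our argument is the familiar proof that matroid rank is submodular. The constructions in Section 4 are adapted from earlier ones, which are identified there. Everything that we borrow for the proof is proved below.

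Section 2 contains the definitions, and Sections 3 and 4 contain the proof. Section 5, which is not needed for the main theorem, derives the Edmonds–Giles theorem from Lemma 3.1 and linear programming duality.

## 2. Notation, definitions

Ground sets are finite. The characteristic vector of $X$ is $\chi_X$, and $y(X):=\sum_{v\in X}y(v)$. Every set function vanishes on $\emptyset$. Functions denoted by $b$ take values in $\mathbb R\cup\{\infty\}$, and those denoted by $p$ take values in $\mathbb R\cup\{-\infty\}$. A function is *integer-valued* if its finite values are integers. A *projection* always means the omission of some coordinates.

Two sets $X,Y\subseteq V$ *cross* if $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$ are all non-empty. A *crossing family* contains the intersection and the union of any two of its members that cross. A function $b$ is *fully submodular* if

$$b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)$$

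for all $X,Y$, and *crossing submodular* if this holds whenever $X$ and $Y$ cross. When $b(V)=0$ we put

$$B(b):=\{y\in\mathbb R^V:\ y(V)=0,\ y(X)\le b(X)\text{ for all }X\subseteq V\}.$$

Functions $p,b$ on the subsets of $S$ form a *strong pair* if $-p$ and $b$ are fully submodular and the *cross inequality*

$$b(X)-p(Y)\ge b(X-Y)-p(Y-X)$$

holds for all $X,Y\subseteq S$. A *g-polymatroid* is a polyhedron

$$Q(p,b):=\{x\in\mathbb R^S:\ p(X)\le x(X)\le b(X)\text{ for all }X\subseteq S\}$$

given by a strong pair. It is *integral* if the pair can be chosen integer-valued. By convention the empty set is also an integral g-polymatroid.

Let $G=(V,E)$ be a digraph with $V\ne\emptyset$; loops, parallel edges and isolated nodes are allowed. For $x\in\mathbb R^E$, let $\lambda_x(X)$ be the sum of $x$ over the edges entering $X$ minus its sum over the edges leaving $X$. This function is additive, so we also regard it as a vector in $\mathbb R^V$, with $\lambda_x(V)=0$. Let $f:E\to\mathbb R\cup\{-\infty\}$ and $g:E\to\mathbb R\cup\{\infty\}$ satisfy $f\le g$, and let $b''$ be crossing submodular. The solution set of

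$$f\le x\le g,\qquad \lambda_x(X)\le b''(X)\quad\text{for all }X\subseteq V \tag{2.1}$$

is the *submodular flow polyhedron* $Q(f,g;b'')$. It is *integral* if it has such a description with $f,g,b''$ integer-valued. When $-f\equiv g\equiv\infty$ we write $Q(G;b'')$.

The empty subset of $\mathbb R^E$ is an integral submodular flow polyhedron: take $b''(V)=-1$. If (2.1) has a solution, then $b''(V)\ge0$. In that case we assume $b''(V)=0$, which affects neither the polyhedron nor crossing submodularity.

## 3. Crossing functions, base polyhedra

Let $\mathcal F$ be a family of subsets of $V$. Call $Z\subseteq V$ *closed* with respect to $\mathcal F$ if, for every $u\in Z$ and $v\in V-Z$, some member of $\mathcal F$ contains $u$ and misses $v$. The intersection of a closed set with a member of $\mathcal F$ is clearly closed.

**Lemma 3.1.** *Let $\mathcal F$ be a crossing family with $V\in\mathcal F$, and let $Z$ be closed. Then there are $T_1,\dots,T_m\in\mathcal F$ ($m\ge 0$, repetitions allowed) such that*

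$$\chi_{T_1}+\dots+\chi_{T_m}-\chi_Z\quad\text{is a constant vector.} \tag{3.1}$$

**Proof.** We use induction on $|Z|$. For $Z=\emptyset$ take $m=0$. Let $Z\neq\emptyset$.

*Case 1: $Z$ is the intersection of the members including it.* Let $T_1,\dots,T_m$ be the minimal such members; their intersection is $Z$. Any two of them have union $V$, for otherwise they would cross and their intersection would contradict minimality. Hence their complements partition $V-Z$, and (3.1) holds with the constant $m-1$.

*Case 2: some $v\notin Z$ lies in every member including $Z$.* Let $M_1,\dots,M_k$ be the maximal members missing $v$. Any two of them are disjoint, for otherwise they would cross and their union would contradict maximality. They cover $Z$ because $Z$ is closed, and none includes $Z$ by the choice of $v$. So $Z$ is the disjoint union of the smaller closed sets $Z\cap M_i$. Apply induction to each of these and add. □

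**Proposition 3.2** (Fujishige (1984a), Frank (1984)). *Let $b''$ be crossing submodular with $b''(V)=0$, and suppose that $B=B(b'')$ is non-empty. Then*

$$b(X):=\sup\{y(X):y\in B\}$$

*is fully submodular and $B=B(b)$. Moreover, $B$ is a g-polymatroid. If $b''$ is integer-valued, then so is $b$, and the g-polymatroid is integral.*

**Proof.** Let $b(X)$ and $b(Y)$ be finite, since otherwise the submodular inequality is trivial. Put $w=\chi_X+\chi_Y$. The function $wy$ is bounded above on $B$, so some $y\in B$ maximizes it.

Call $T$ *tight* if $y(T)=b''(T)$. The set $V$ is tight. The tight sets form a crossing family, because they are the zeros of the non-negative crossing submodular function $b''-y$.

Let $Z$ be either $X\cap Y$ or $X\cup Y$. If $u\in Z$ and $v\notin Z$, then $w(u)>w(v)$. Hence some tight set contains $u$ and misses $v$: otherwise $y+\varepsilon(\chi_u-\chi_v)$ would be a better point of $B$ for small $\varepsilon>0$. So $Z$ is closed, and Lemma 3.1 gives tight sets $T_i$ satisfying (3.1). Every $z\in B$ has $z(V)=0$, and therefore

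$$z(Z)=\sum_i z(T_i)\le\sum_i b''(T_i)=\sum_i y(T_i)=y(Z). \tag{3.2}$$

Thus $b(Z)=y(Z)$ for both choices of $Z$, and

$$b(X\cap Y)+b(X\cup Y)=y(X\cap Y)+y(X\cup Y)=y(X)+y(Y)\le b(X)+b(Y).$$

Taking $Y=X$, we see from (3.2) that every finite value of $b$ is a sum of values of $b''$. So $b$ is integer-valued if $b''$ is. The definition of $b$ gives $B\subseteq B(b)$, and $b\le b''$ gives the reverse inclusion.

Finally put $p(X):=-b(V-X)$. Then $-p$ is fully submodular, and the cross inequality for $X,Y$ is the submodular inequality of $b$ for $X,V-Y$. Hence $(p,b)$ is a strong pair, and plainly $Q(p,b)=B(b)$. □

## 4. Projections of g-polymatroid intersections

We first pass from flows to g-polymatroids. The device of giving each end of an edge its own coordinate is due to Frank (1984).

**Proposition 4.1.** *Every submodular flow polyhedron $Q$ is a projection of the intersection of two g-polymatroids. These can be chosen integral if $Q$ is integral.*

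**Proof.** We may assume that $Q=Q(f,g;b'')$ is non-empty. Let $S$ be the disjoint union of $V$, $E$ and a copy $\{\bar e:e\in E\}$ of $E$. Let $\varphi:S\to V$ fix every node, send $e$ to its head, and send $\bar e$ to the tail of $e$. Define two functions on the subsets of $S$ by

$$b_1''(\varphi^{-1}(X))=b''(X)\qquad(X\subseteq V)$$

and, for $e\in E$ and $v\in V$,

$$b_2''(\{e\})=g(e),\qquad b_2''(\{\bar e\})=-f(e),$$

$$b_2''(\{e,\bar e\})=b_2''(\{v\})=b_2''(S)=b_2''(\emptyset)=0.$$

All other values are $\infty$. Since $\varphi$ is onto, $b_1''$ is well defined and inherits crossing submodularity from $b''$. The function $b_2''$ is crossing submodular because no two sets on which it is finite cross.

For $x\in\mathbb R^E$ define $z_x\in\mathbb R^S$ by $z_x(e)=x(e)$, $z_x(\bar e)=-x(e)$ and $z_x(v)=0$. The sets $\{v\}$ and $\{e,\bar e\}$ partition $S$, so a vector in $B(b_2'')$ has sum zero on each of them. It follows that $B(b_2'')=\{z_x:f\le x\le g\}$. As $z_x(\varphi^{-1}(X))=\lambda_x(X)$, we obtain

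$$B(b_1'')\cap B(b_2'')=\{z_x:x\in Q\}.$$

The projection of this set to $\mathbb R^E$ is $Q$. Now apply Proposition 3.2 to $b_1''$ and $b_2''$. □

For the converse we need one step of Fourier–Motzkin elimination. The calculation is the one that Frank and Tardos (1988) use in the induction step of their Proposition V.3.1.

**Lemma 4.2.** *Let $b$ be fully submodular and let $e$ be an edge of $G$. Put $b_e(X):=\infty$ if $e$ enters or leaves $X$, and $b_e(X):=b(X)$ otherwise. Then $b_e$ is fully submodular, and the projection of $Q(G;b)$ to $\mathbb R^{E-e}$ is $Q(G-e;b_e)$. If $b$ is integer-valued, every integer point of the projection extends to an integer point of $Q(G;b)$.*

**Proof.** The sets containing both ends of $e$ or neither are closed under intersection and union, so $b_e$ is fully submodular. The projection is clearly included in $Q(G-e;b_e)$.

Let $x\in Q(G-e;b_e)$, and consider the fully submodular function $c:=b-\lambda_x$, where $\lambda_x$ is computed in $G-e$. Setting $x(e)=\alpha$ gives a point of $Q(G;b)$ exactly when $\alpha\le c(X)$ for every $X$ entered by $e$ and $\alpha\ge -c(Y)$ for every $Y$ left by $e$. For such $X$ and $Y$, the set $X\cap Y$ contains neither end of $e$ and $X\cup Y$ contains both. Therefore

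$$c(X)+c(Y)\ge c(X\cap Y)+c(X\cup Y)\ge0.$$

So no lower bound on $\alpha$ exceeds an upper bound, and a suitable $\alpha$ exists. If $b$ and $x$ are integer-valued, the finite bounds are integers and $\alpha$ can be chosen an integer. □

The next proof combines the digraph of Frank and Tardos (1988, Proposition V.4.1) with the extra element by which Frank (1984) and Fujishige (1984b) turn a strong pair into a single function.

**Proposition 4.3.** *Let $Q_1,Q_2\subseteq\mathbb R^S$ be g-polymatroids and let $E\subseteq S$. The projection $Q$ of $Q_1\cap Q_2$ to $\mathbb R^E$ is a submodular flow polyhedron. If $Q_1$ and $Q_2$ are integral, then so is $Q$, and every integer point of $Q$ extends to an integer point of $Q_1\cap Q_2$.*

**Proof.** The assertion is trivial if $Q_1$ or $Q_2$ is empty, so let $Q_i=Q(p_i,b_i)$ for strong pairs $(p_i,b_i)$. Take disjoint copies $S',S''$ of $S$. For $X,Y\subseteq S$ put

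$$p(X'\cup Y''):=p_1(X)-b_2(Y),\qquad b(X'\cup Y''):=b_1(X)-p_2(Y).$$

This is a strong pair on $S'\cup S''$, since each required inequality is the sum of one for $(p_1,b_1)$ and one for $(p_2,b_2)$.

Let $V=S'\cup S''\cup\{r\}$, where $r$ is a new element, and define

$$b^*(A):=b(A),\qquad b^*(V-A):=-p(A)\qquad(A\subseteq S'\cup S'').$$

Then $b^*$ is fully submodular. Indeed, according as neither, both or exactly one of two sets contains $r$, the required inequality is the submodularity of $b$, the submodularity of $-p$, or the cross inequality.

Let $G$ be the digraph on $V$ with one edge from $s''$ to $s'$ for each $s\in S$, and identify this edge with $s$. The constraints of $Q(G;b^*)$ read

$$p_1(X)-b_2(Y)\le x(X)-x(Y)\le b_1(X)-p_2(Y)\qquad(X,Y\subseteq S).$$

Those with $Y=\emptyset$ define $Q_1$, those with $X=\emptyset$ define $Q_2$, and the others are sums of these. Hence $Q(G;b^*)=Q_1\cap Q_2$. Now delete the edges of $S-E$ one at a time, using Lemma 4.2. □

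Propositions 4.1 and 4.3 together give the main theorem and its integral version.

**Theorem 4.4** (Frank and Tardos (1988)). *A set $Q\subseteq\mathbb R^E$ is a submodular flow polyhedron if and only if it is a projection of the intersection of two g-polymatroids. It is an integral submodular flow polyhedron if and only if the two g-polymatroids can be chosen integral.* □

Since a projection of a projection is a projection, the class of submodular flow polyhedra is closed under projection. In the original proof this fact is a preliminary step; here it is a consequence.

**Remark 4.5.** The proof of Proposition 4.3 describes the projection explicitly. For strong pairs $(p_i,b_i)$, it consists of the vectors $x\in\mathbb R^E$ such that

$$p_1(X)-b_2(Y)\le x(X\cap E)-x(Y\cap E)\le b_1(X)-p_2(Y)$$

for all $X,Y\subseteq S$ with $X-E=Y-E$. For $E=\emptyset$ we recover the known criterion that $Q(p_1,b_1)\cap Q(p_2,b_2)$ is non-empty if and only if $p_1\le b_2$ and $p_2\le b_1$.

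## 5. Total dual integrality

A linear system is *totally dual integral* (TDI) if, for every integer objective vector with a finite maximum, the dual program has an integer optimal solution. Edmonds and Giles (1977) proved that (2.1) is TDI by uncrossing a dual solution and showing that the remaining matrix is totally unimodular. Frank and Tardos (1988) use bi-truncation and a description of faces. Abdi, Cornuéjols and Zambelli (2023) start from the corresponding theorem for the intersection of two base systems.

Lemma 3.1 gives a direct argument. As in the algorithmic proof of Frank (1982), we build the dual solution from the level sets of a potential. The potential is obtained by the standard rounding of difference constraints, so no algorithm is needed.

**Theorem 5.1** (Edmonds and Giles (1977)). *For a crossing submodular function $b''$, the system (2.1) is TDI.*

**Proof.** Let $d\in\mathbb Z^E$, and let $x$ maximize $dx$ subject to (2.1). Call $X$ tight if $\lambda_x(X)=b''(X)$. As before, the tight sets form a crossing family containing $V$.

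For non-negative multipliers $y(X)$ write $\pi_y:=\sum_X y(X)\chi_X$. The dual equation belonging to an edge $e=uv$ is

$$\pi_y(v)-\pi_y(u)+z(e)-w(e)=d(e),$$

where $z,w\ge0$ are the multipliers of the upper and lower capacities. The multiplier of an infinite bound is zero. By complementary slackness, $y$ extends to an optimal dual solution if and only if it is supported on tight sets and $\pi=\pi_y$ satisfies, for every edge $e=uv$,

$$\begin{aligned}\pi(v)-\pi(u)&\ge d(e)&&\text{if }x(e)<g(e),\\ \pi(v)-\pi(u)&\le d(e)&&\text{if }x(e)>f(e).\end{aligned} \tag{5.1}$$

In that case we may take $z(e)$ and $w(e)$ to be the positive and negative parts of $d(e)-\pi(v)+\pi(u)$. These are integers if $y$ is integer-valued.

Take $y$ from any optimal dual solution and let $\pi=\pi_y$. Since $d$ is integer-valued, the componentwise floor $\lfloor\pi\rfloor$ also satisfies (5.1). Moreover,

$$\lfloor\pi\rfloor=\sum_{k\ge1}\chi_{Z_k},\qquad\text{where } Z_k:=\{v:\pi(v)\ge k\}.$$

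Each $Z_k$ is closed with respect to the tight sets, because $\pi(u)>\pi(v)$ implies that some $X$ with $y(X)>0$ contains $u$ and misses $v$.

Apply Lemma 3.1 to the non-empty sets $Z_k$ and add. This gives non-negative integer multipliers $y'$, supported on tight sets, for which $\pi_{y'}-\lfloor\pi\rfloor$ is constant. We may set $y'(V)=0$, so the normalization of $b''(V)$ is immaterial. Now $\pi_{y'}$ satisfies (5.1), and $y'$ extends to an integer optimal dual solution. □

If a TDI system has integer coefficients and right-hand sides, every non-empty face of its solution set contains an integer point (Edmonds and Giles (1977)). By Theorem 5.1 this applies to (2.1) whenever $f$, $g$ and $b''$ are integer-valued.
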